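\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\bT}{\bm{\mathcal T}}
\newcommand{\I}{\mathcal I}
\newcommand{\Oo}{\mathcal O}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\e}{\bm e}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\lct}{lct}

\title{Sampling Noise Prevents Diverging Components in the\\
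Stochastic Alternating Least Squares Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of stochastic alternating least squares (SALS) relies on a ridge penalty, without which the rank-one terms of a canonical decomposition can grow without bound. We ask whether the sampling noise can replace the penalty. For $n\times\dots\times n$ tensors of order $p\ge3$ with Gaussian noise, a constant step size, and a fresh batch for each block, we show that the answer depends only on $n$, $p$, and the rank $r$. If $n\ge4$ and $r\le\lceil n^{p-1}/(p-1)\rceil$, the terms converge in distribution whatever the mean tensor is. If $n^{p-1}-n<r\le n^{p-1}$, they always diverge. For third-order tensors, the noise prevents divergence at every rank up to the generic rank, with one exception: rank two in the format $2\times2\times2$.
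\end{abstract}

\section{Introduction}

The canonical (CP) decomposition approximates a tensor by a sum of $r$ rank-one terms. In applications such as topic modeling and source separation, it is the individual terms that are interpreted. Unfortunately, a best approximation need not exist, and this can happen for a set of tensors of positive volume \cite{deSilvaLim}. For such a tensor, any method that drives the error to its infimum produces terms that grow without bound and nearly cancel each other \cite{Krijnen}. These are known as \emph{diverging components}.

When the tensor of interest is the mean of a random tensor, it can be decomposed from a stream of samples by the stochastic alternating least squares (SALS) method of Maehara et al.\ \cite{Maehara}. Cao, Das, Oeding, and van Wyk \cite{Cao} analyze this method for bounded data and a ridge penalty of weight $\lambda>0$. Their argument rests on a bound of order $\lambda^{-1/2}$ for the iterates, and they point out that the price of the penalty is a bias in the minimizers. In that analysis the noise is an error to be controlled. Yet diverging components require an increasingly precise cancellation, which noise should disturb. This suggests the question studied here: \emph{if the penalty is removed, does the sampling noise by itself keep the components from diverging?}

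The usual remedies for divergence change the problem or the iteration, for instance by a penalty or a proximal term \cite{Cao,Fu,Li}. We are not aware of a result that obtains bounded components from the noise. Our starting point is the classical relation between noisy relaxation and Gibbs sampling for multiquadratic energies \cite{Adler,FoxParker}, together with the fact that a Gibbs sampler with an improper target has no stationary distribution \cite{HobertCasella}. These ideas reduce the question to whether a certain volume of decompositions is finite. Obster and Sasakura \cite{ObsterSasakura} met a family of such volumes in quantum gravity. Their formulas assume finiteness, which they prove for $r=1$ and otherwise study numerically. Related integrals appear in the study of average condition numbers \cite{Beltran} and in Bayesian learning \cite{YoshidaWatanabe}. For $r=n^{p-1}$, the complex analogue of our integral is a partition function of the kind studied by Berman \cite{Berman,FujitaOdaka}.

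The difficulty is that the volume is a negative moment of a Khatri--Rao Gram determinant at a critical exponent. Small-ball estimates for Khatri--Rao products \cite{Anari,Bhaskara,HuPaouris} bound the distance from one column to an arbitrary fixed subspace. We need a small-ball exponent larger than $n$, whereas $n^{p-2}$ columns can already span a subspace whose exponent is $n-1$. The columns must therefore be treated jointly. Our main contribution is to prove that the volume is finite for
\[
r\le\lceil n^{p-1}/(p-1)\rceil ,
\]
provided $p\ge3$ and either $n\ge4$ or $n=p=3$. In this range the terms produced by unregularized SALS converge in distribution, even when the mean tensor has no best approximation. For fixed $p$ the range has the optimal order, since the terms diverge once $r>n^{p-1}-n$. We do not determine the exact threshold between these two bounds.

Section \ref{sec:problem} states the model and the algorithm. In Section \ref{sec:invariant} we show that stability is decided by a single integral (Proposition \ref{prop:dichotomy}). Section \ref{sec:symmetric} turns its divergence into the existence of a large, symmetric set of nearly dependent columns, and Section \ref{sec:codim} gives the estimates that rule out such a set. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:stability}. Section \ref{sec:examples} treats the unstable cases, and Section \ref{sec:conclusion} lists what remains open.

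\section{Notation and Problem Description}\label{sec:problem}

We keep the notation of \cite{Cao} where possible. The symbols $\circ$, $\otimes$, and $\odot$ denote the outer, Kronecker, and Khatri--Rao products, $\|\cdot\|$ is the Frobenius norm, $\e_l$ is a coordinate vector, and $s_+=\max\{s,0\}$. Spheres carry their uniform probability measure. All tensors have order $p\ge2$ and size $n\ge2$ in every mode. We write
\[
q=p-1,\qquad N=n^{q},
\]
and assume $1\le r\le N$.

\begin{assumption}[Gaussian samples]\label{ass:noise}
The samples are independent copies of $\X=\bar\X+\sigma\mathcal G$, where $\bar\X$ is an arbitrary fixed tensor, $\sigma>0$, and $\mathcal G$ has independent standard normal entries.
\end{assumption}

Factor matrices $A_i=[\bm a_{i,1},\dots,\bm a_{i,r}]\in\R^{n\times r}$, $i=1,\dots,p$, determine the rank-one terms $\T_j=\bm a_{1,j}\circ\dots\circ\bm a_{p,j}$. We work with the tuple $\bT=(\T_1,\dots,\T_r)$, which is free of the scale ambiguity of the factors. Up to an additive constant, the expected squared error is
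\begin{equation}\label{eq:cost}
F(\bT)=\Big\|\bar\X-\sum_{j=1}^r\T_j\Big\|^2=\|\bar\X_{(i)}-A_i\Theta_i^T\|^2 .
\end{equation}
Here $\bar\X_{(i)}$ is the matricization along mode $i$, and $\Theta_i\in\R^{N\times r}$ is the Khatri--Rao product of the factor matrices other than $A_i$. We call $\bT$ \emph{admissible} if every $\Theta_i$ has rank $r$. Since $r\le N$, almost every choice of factors is admissible.

\subsection{The Unregularized Method}

Algorithm \ref{alg:sals} uses the SALS update of \cite{Cao,Maehara} with $\lambda=0$ and a constant step size.

\begin{algorithm}
\caption{Unregularized Stochastic Alternating Least Squares}\label{alg:sals}
\begin{algorithmic}[1]
\STATE Choose an admissible initial guess, a step size $\alpha\in(0,2)$, and a batch size $m$
\FOR{$k=1,2,\dots$}
\FOR{$i=1,\dots,p$}
\STATE Let $\tilde\X$ be the average of $m$ new samples
\STATE $A_i\leftarrow(1-\alpha)A_i+\alpha\,\tilde\X_{(i)}\Theta_i(\Theta_i^T\Theta_i)^{-1}$
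\ENDFOR
\STATE Let $\bT^k$ be the current tuple of rank-one terms
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{Cao} one batch serves all $p$ updates of a sweep. Here the samples of a sweep are divided among the $p$ updates, and our proof needs this independence. The constant step size keeps the noise from vanishing. Some residual error is unavoidable if the terms are to stay bounded when $F$ has no minimizer.
\end{remark}

We call the method \emph{stable} if, from every admissible initial guess, the law of $\bT^k$ converges in total variation to one and the same probability measure. The terms are then bounded in probability:
\[
\lim_{R\to\infty}\ \sup_k\ \Pp\big(\max_j\|\T_j^k\|>R\big)=0 .
\]
We call it \emph{unstable} if $\max_j\|\T^k_j\|\to\infty$ in probability from every admissible initial guess.

For $\x=(\x_1,\dots,\x_q)$ put $\theta(\x)=\x_1\otimes\dots\otimes\x_q$. The integral that separates the two cases is
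\begin{equation}\label{eq:Lambda}
\Lambda_r=\int\det(\Theta^T\Theta)^{-n/2}\,d\x^1\cdots d\x^r,
\qquad \Theta=[\theta(\x^1),\dots,\theta(\x^r)],
\end{equation}
where each $\x^j$ ranges over $(S^{n-1})^q$. Adding a unit column cannot increase a Gram determinant, so $1=\Lambda_1\le\Lambda_2\le\cdots$.

\section{Stability Analysis}\label{sec:analysis}

We first reduce stability to the finiteness of $\Lambda_r$. This step uses standard Markov chain arguments. The rest of the section proves the finiteness.

\subsection{The Invariant Measure}\label{sec:invariant}

Let $\nu$ be the measure on nonzero rank-one tensors $s\,\bm u_1\circ\dots\circ\bm u_p$ induced by $s^{n-1}ds\,d\bm u_1\cdots d\bm u_p$, where $s>0$ and $\bm u_i\in S^{n-1}$. Define
\[
\tau=\frac{\alpha\sigma^2}{(2-\alpha)m},\qquad
d\mu_\tau=e^{-F/(2\tau)}\,d\nu^{\otimes r}.
\]

\begin{lemma}\label{lem:invariant}
The sequence $\bT^k$ is a Markov chain on the admissible tuples. Its kernel $P$ preserves $\mu_\tau$, and $P(\bT,\cdot)$ has the same null sets as $\mu_\tau$ for every admissible $\bT$.
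\end{lemma}

\begin{proof}
Each update commutes with the rescalings $A_i\mapsto A_iD_i$, where the $D_i$ are diagonal and $D_1\cdots D_p=I$. It therefore acts on the tuple of terms.

Put $G=\Theta_i^T\Theta_i$ and $\bar A=\bar\X_{(i)}\Theta_iG^{-1}$. The $i$-th update reads
\begin{equation}\label{eq:ar}
A_i-\bar A\ \leftarrow\ (1-\alpha)(A_i-\bar A)+\frac{\alpha\sigma}{\sqrt m}\,\Xi\,G^{-1/2},
\end{equation}
where $\Xi$ is a standard Gaussian matrix. The new $A_i$ thus has a positive density. Each $\det(\Theta_{i'}^T\Theta_{i'})$ is a polynomial in $A_i$ that is nonzero at the old value, so admissibility is preserved almost surely. After a full sweep the factor matrices have a joint density that is positive almost everywhere. Passing to polar coordinates gives the claim about null sets.

For every $i$, the measure $\nu^{\otimes r}$ is, up to a constant, obtained by giving $A_i$ Lebesgue measure and making all columns of the other factors uniform on the sphere. This is where we use that all modes have the same size. By \eqref{eq:cost}, the conditional law of $A_i-\bar A$ under $\mu_\tau$ has independent $\mathcal N(0,\tau G^{-1})$ rows. The map \eqref{eq:ar} preserves this law, because $(1-\alpha)^2\tau+\alpha^2\sigma^2/m=\tau$.
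\end{proof}

\begin{proposition}\label{prop:dichotomy}
Under Assumption \ref{ass:noise}, Algorithm \ref{alg:sals} is stable if $\Lambda_r<\infty$, and its limit law is the normalization $\pi_\tau$ of $\mu_\tau$. It is unstable if $\Lambda_r=\infty$.
\end{proposition}

\begin{proof}
Write $\hat\X=\sum_j\T_j$. Integrating over $A_1$ shows that, for every $c>0$, the integral $\int e^{-c\|\hat\X\|^2}d\nu^{\otimes r}$ is a positive constant times $\Lambda_r$. Since
\[
\tfrac12\|\hat\X\|^2-\|\bar\X\|^2\le F\le2\|\hat\X\|^2+2\|\bar\X\|^2,
\]
the measure $\mu_\tau$ is finite exactly when $\Lambda_r$ is.

Doob's theorem \cite{Kulik} states that a Markov chain with an invariant probability measure and mutually equivalent transition probabilities converges to that measure in total variation from every starting point. With Lemma \ref{lem:invariant}, this settles the finite case.

Suppose that $\mu_\tau$ is infinite. The set $B=\{\max_j\|\T_j\|\le R\}$ has finite measure, and $P$ is a contraction of $L^2(\mu_\tau)$. For $f_k=P^k1_B$ we have
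\[
\|P^*Pf_k-f_k\|_{L^2}^2\le\|f_k\|_{L^2}^2-\|f_{k+1}\|_{L^2}^2\to0 .
\]
Every weak limit point $f$ therefore satisfies $P^*Pf=f$, and so $\int(P(f^2)-(Pf)^2)\,d\mu_\tau=0$. Hence $f$ is almost surely constant under some $P(\bT,\cdot)$. By Lemma \ref{lem:invariant} it is constant $\mu_\tau$-almost everywhere, and the constant must be zero. Thus $f_k\to0$ weakly.

If $\varphi$ is the density of $P(\bT,\cdot)$ with respect to $\mu_\tau$, then $P^{k+1}(\bT,B)=\int\varphi f_k\,d\mu_\tau$. This tends to zero, because $0\le f_k\le1$ and $\varphi$ is the $L^1$ limit of the square integrable functions $\min\{\varphi,c\}$.
\end{proof}

\subsection{Reduction to Symmetric Sets}\label{sec:symmetric}

For the rest of Section \ref{sec:analysis} we assume that $q\ge2$ and that either $n\ge4$ or $(n,q)=(3,2)$. By monotonicity it suffices to prove $\Lambda_r<\infty$ for
\begin{equation}\label{eq:r}
r=\lceil N/q\rceil ,
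\end{equation}
and we fix this value in the lemmas below. Note that $n\le r\le N-n$ and $q(n-1)>n$.

We measure near-dependence by orders of power series. Let $\Oo=\C[[t]]$, let $K$ be its fraction field, and let $\Oo_v=\Oo/t^v\Oo$. A \emph{cylinder} in $\Oo^d$ is the preimage of a constructible subset of $\Oo_v^d\cong\C^{dv}$, for some level $v$. Codimension, local codimension at a point, irreducibility, and Zariski openness are read off at any sufficiently high level. A subset is \emph{dense} if it is dense at every level. A nonzero polynomial cannot vanish on a nonempty cylinder.

Let $U=(\C^n\setminus\{0\})^q$, and let $U(\Oo)$ and $U(\Oo_v)$ consist of the tuples whose constant terms lie in $U$. For $X=(\x^1,\dots,\x^r)\in U(\Oo)^r$, let $\omega(X)$ be the least order in $t$ of an $r\times r$ minor of $\Theta=[\theta(\x^1),\dots,\theta(\x^r)]$. These minors generate an ideal $\mathfrak a$ on $U^r$. We use two known facts about its log canonical threshold.

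\begin{itemize}
\item[(F1)] $\lct(\mathfrak a)=\min_{v\ge1}\codim\{\omega\ge v\}/v$, and the minimum is attained \cite{ELM,Mustata}.
\item[(F2)] If real polynomials $g_1,g_2,\dots$ generate $\mathfrak a$ and $0<s<\lct(\mathfrak a)$, then $(\sum g_a^2)^{-s/2}$ is locally integrable on the real points of $U^r$. In other words, the real threshold is at least the complex one \cite{Saito}.
\end{itemize}

By (F2) and the Cauchy--Binet formula, $\lct(\mathfrak a)>n$ implies $\Lambda_r<\infty$. The next lemma shows that a failure of this inequality is witnessed by a set in which the $r$ columns vary independently over a common irreducible set.

\begin{lemma}\label{lem:symmetric}
If $\lct(\mathfrak a)\le n$, there is an irreducible closed cylinder $C\subset U(\Oo)^r$ with the following properties.
\begin{itemize}
\item[(i)] The least value $\omega_C$ of $\omega$ on $C$ satisfies $1\le\omega_C<\infty$ and $\codim C\le n\omega_C$.
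\item[(ii)] $C$ is the closure of a union of sets $Z^r$, where each $Z\subset U(\Oo)$ is an irreducible closed cylinder.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) there is $v\ge1$ with $\codim\{\omega\ge v\}\le nv$. Consider
\[
\I=\{(Y,X)\in\Oo_v^{n\times N}\times U(\Oo_v)^r:\ Y\Theta=0\},
\qquad \Delta=rqnv+n(N-r)v .
\]
If $\delta_1,\dots,\delta_r$ are the exponents in the Smith form of $\Theta$ for a lift of $X$ to $\Oo$, then $\sum_a\delta_a=\omega$, and the fiber of $\I$ over $X$ has dimension
\begin{equation}\label{eq:fiber}
n(N-r)v+n\sum_a\min\{\delta_a,v\}.
\end{equation}
In particular, the open part $\I_1$ of $\I$ where $\omega=0$ is a vector bundle. It is irreducible of dimension $\Delta$.

Since $q(n-1)>n$, Bertini's theorem gives a dense open set of matrices $Y_0\in\C^{n\times N}$ for which the equations $Y_0\theta(\x)=0$ cut $U$ transversally in an irreducible variety whose image under $\theta$ spans $\ker Y_0$ \cite[Proposition 18.10]{Harris}. Let $\I_2$ be the open part of $\I$ where the constant term of $Y$ is such a matrix. By transversality and Hensel lifting, $\I_2$ is irreducible. It meets $\I_1$ because $r\le N-n$. So $\I_1$ and $\I_2$ have the same closure, which is an irreducible component of $\I$ of dimension $\Delta$. Consequently, an irreducible closed subset of $\I$ of dimension at least $\Delta$ meets either both of $\I_1,\I_2$ or neither.

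By \eqref{eq:fiber}, the part of $\I$ over $\{\omega\ge v\}$ has an irreducible component $\I'$ of dimension at least $\Delta$. It misses $\I_1$, hence also $\I_2$. Let $S$ be the closure of its projection to the $Y$ variable. Let $f$ be the dimension of $\{\x\in U(\Oo_v):Y\theta(\x)=0\}$ for general $Y\in S$. The fiber of $\I$ over $Y$ is the $r$-th power of this set, so $\dim S+rf\ge\Delta$.

Choose an $f$-dimensional component of this set over the algebraic closure of $\C(S)$ and spread it out. This gives an irreducible variety $S'$, a dominant quasi-finite map $s\mapsto Y_s$ from $S'$ to $S$, and a flat family of irreducible closed sets $Z_s\subset\{\x:Y_s\theta(\x)=0\}$ of dimension $f$. The total space of the family $Z_s^r$ is irreducible. Hence the closure $\I''$ of
\[
\{(Y_s,X):\ s\in S',\ X\in Z_s^r\}
\]
is irreducible of dimension $\dim S+rf\ge\Delta$. It lies over $S$, so it misses $\I_2$, hence also $\I_1$.

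Let $C$ be the cylinder over the closure of $\bigcup_sZ_s^r$. Then (ii) holds and $1\le\omega_C<\infty$. By \eqref{eq:fiber}, the general fiber of $\I''$ over this closure has dimension at most $n(N-r)v+n\omega_C$. Therefore $\Delta\le\dim\I''\le\Delta-\codim C+n\omega_C$, which is (i).
\end{proof}

\subsection{Codimension Estimates}\label{sec:codim}

A \emph{lattice} in $\Oo^d$ is a submodule of finite codimension over $\C$, and this codimension is its \emph{colength}. Put $\kappa=q/(q-1)$. The basic estimate is the following lemma, whose proof is a standard degeneration to a monomial module. What matters is that $\kappa>1$.

\begin{lemma}\label{lem:frame}
Let $Q\subset\Oo^N$ be a lattice of colength $\ell$, and let $B=\{\y\in(\Oo^n)^q:\theta(\y)\in Q\}$. Suppose that $\y^1,\dots,\y^n\in B$, and that $\y_i^1,\dots,\y_i^n$ is a basis of $\Oo^n$ for each $i$. Then
\[
\frac1n\sum_{l=1}^n\codim_{\y^l}B\ \ge\ \frac{\kappa n}{N}\,\ell .
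\]
\end{lemma}

\begin{proof}
After a change of basis in each mode, $\y^l=(\e_l,\dots,\e_l)$. Work at a level $v$ with $t^v\Oo^N\subset Q$, and index the coordinates of $\Oo^N$ by $\bm c\in\{1,\dots,n\}^q$.

Let $s\in\C\setminus\{0\}$ act on mode $i$ by $\e_a\mapsto s^{an^i}\e_a$, and let $Q_s$ be the image of $Q$. These subspaces have a limit $Q_0$ in the Grassmannian of $\Oo_v^N$ as $s\to0$. The limit is stable under multiplication by $t$ and under the action, which gives distinct weights to distinct $\bm c$. Hence
\[
Q_0=\bigoplus_{\bm c}t^{g_{\bm c}}\Oo_v\e_{\bm c},\qquad\sum_{\bm c}g_{\bm c}=\ell .
\]

Let $B_s=\theta^{-1}(Q_s)$. The action only rescales the $q$ vectors of $\y^l$, and $B_s$ is invariant under such rescalings. So $\y^l\in B_s$, and the local codimension there is the same for all $s\ne0$. By upper semicontinuity of the local fiber dimension, $\codim_{\y^l}B\ge\codim_{\y^l}B_0$.

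The set $B_0$ is the union of the linear spaces $\{\ord y_{i,a}\ge w_{i,a}\text{ for all }i,a\}$, over the integer arrays $0\le w\le v$ with $\sum_iw_{i,c_i}\ge g_{\bm c}$ for all $\bm c$. Thus $\codim_{\y^l}B_0=\sum_{i,a}w^l_{i,a}$ for one such array $w^l$, and $w^l_{i,l}=0$ for every $i$. Summing its inequalities over the $\bm c$ with $c_i=l$ gives
\[
\sum_{\bm c:\,c_i=l}g_{\bm c}\ \le\ n^{q-2}\sum_{i'\ne i}\sum_aw^l_{i',a}.
\]
A further summation over $i$ and $l$ yields $q\ell\le(q-1)n^{q-2}\sum_l\codim_{\y^l}B_0$.
\end{proof}

The sets $Z$ of Lemma \ref{lem:symmetric} need not contain bases of $\Oo^n$. We therefore replace $\Oo^n$ in each mode by the lattice that $Z$ spans. This is an analogue of putting vectors in radial isotropic position \cite{Forster}. The next definitions record the cost of the replacement.

Let $L=L_1\times\dots\times L_q$ be a product of lattices in $\Oo^n$. Write $\Oo^n/L_i\cong\bigoplus_{l=1}^n\Oo/t^{\beta_{i,l}}\Oo$ and $\beta_{\bm c}=\sum_i\beta_{i,c_i}$. For integers $u\ge0$, put
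\[
D=\sum_{i,l}\beta_{i,l},\qquad
H=\sum_{i,l,l'}(\beta_{i,l}-\beta_{i,l'})_+,\qquad
b(u)=\#\{\bm c:\beta_{\bm c}>u\}.
\]
Then $\sum_ub(u)=ND/n$. The lattices
\[
M_u=L_1\otimes\dots\otimes L_q+t^u\Oo^N
\]
decrease from $M_0=\Oo^N$ to $M_\infty=L_1\otimes\dots\otimes L_q$, and $M_u=M_\infty$ for $u\ge D$. They satisfy $tM_u\subset M_{u+1}$ and $\dim M_u/M_{u+1}=b(u)$.

Let $X\in L^r\cap U(\Oo)^r$ with $\omega(X)<\infty$, and let $V_j$ be the $K$-span of $\theta(\x^1),\dots,\theta(\x^j)$. Define
\[
z_j(u)=\max\{z:\ \theta(\x^j)\in V_{j-1}+t^zM_u\}.
\]
By induction on $j$,
\begin{equation}\label{eq:wedge}
z_1(u)+\dots+z_j(u)=\dim\frac{V_j\cap M_u}{\Oo\theta(\x^1)+\dots+\Oo\theta(\x^j)} .
\end{equation}
This is also the least order of a $j\times j$ minor of these $j$ columns, written in a basis of $M_u$. We call $(\beta,z)$ the \emph{profile} of $(L,X)$.

The inclusions between the $M_u$ show that $\chi_j(u)=z_j(u)-z_j(u+1)$ is $0$ or $1$. Put $d_j=z_j(\infty)\ge0$, $d=\sum_jd_j$, and $h(u)=\sum_j\chi_j(u)$. Then
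\begin{equation}\label{eq:omega}
\omega(X)=\sum_jz_j(0)=d+\sum_uh(u).
\end{equation}
Finally, define
\begin{gather*}
Q_j=M_\infty\cap\bigcap_u\big(V_{j-1}+t^{z_j(u)}M_u\big),\qquad
B_j=\{\x\in L:\theta(\x)\in Q_j\},\\
\ell_j=(N-j+1)d_j+\sum_u\chi_j(u)\Big(N-b(u)-\#\{j'<j:\chi_{j'}(u)=0\}\Big).
\end{gather*}

\begin{lemma}\label{lem:colength}
The colength of $Q_j$ in $M_\infty$ is finite and at least $\ell_j$.
\end{lemma}

\begin{proof}
It is finite because $Q_j\supset t^{z_j(0)}M_\infty$. Let bars denote images in $K^N/V_{j-1}$. There is a basis $\bm f_1,\dots,\bm f_{N-j+1}$ of $\bar M_\infty$ such that the vectors $t^{-\gamma_a}\bm f_a$, with $\gamma_a\ge0$, form a basis of $\bar M_0$. The vectors $t^{-(\gamma_a-u)_+}\bm f_a$ then form a basis of $\bar M_u$.

Taking $u=\gamma_a$ in the definition of $Q_j$ shows that the $a$-th coordinate of every element of $\bar Q_j$ has order at least $z_j(\gamma_a)$. The colength is therefore at least
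\[
\sum_az_j(\gamma_a)=(N-j+1)d_j+\sum_u\chi_j(u)\,\#\{a:\gamma_a\le u\}.
\]
This equals $\ell_j$, since by \eqref{eq:wedge}
\[
\#\{a:\gamma_a>u\}=\dim\frac{\bar M_u}{\bar M_{u+1}}
=b(u)-\dim\frac{V_{j-1}\cap M_u}{V_{j-1}\cap M_{u+1}}
=b(u)-\sum_{j'<j}\chi_{j'}(u).\qedhere
\]
\end{proof}

We call $X$ \emph{$L$-regular} if, for every $j$, the local codimension of $B_j$ in $L$ at $\x^j$ is at least $\kappa n\ell_j/N$. The next lemma shows that symmetric sets are full of regular tuples.

\begin{lemma}\label{lem:dense}
For every irreducible closed cylinder $Z\subset U(\Oo)$ there is an $L$ such that the $L$-regular tuples are dense in $Z^r$.
\end{lemma}

\begin{proof}
Let $L_i$ be the $\Oo$-span of $\{\x_i:\x\in Z\}$. It is a lattice because $Z$ is a cylinder. By Nakayama's lemma, the $n$-tuples in $Z^n$ whose $i$-th components form a basis of $L_i$ make up a nonempty open set. Since $Z^n$ is irreducible, every dense open subset of $Z$ contains $n$ points that give bases in all modes at once.

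Suppose that $\x^1,\dots,\x^{j-1}\in Z$ have been chosen with independent images under $\theta$. On a dense open set of $\x^j\in Z$, all the numbers $z_j(u)$ take their least values, which are finite. These values define a single set $B_j$, and $Z\subset B_j$.

The local codimension of $B_j$ at points of $Z$ is constant on a dense open subset of $Z$. Choose $n$ points of this subset that give bases in all modes. After identifying each $L_i$ with $\Oo^n$, Lemmas \ref{lem:frame} and \ref{lem:colength} show that the constant is at least $\kappa n\ell_j/N$. Thus at each step a dense open set of choices of $\x^j$ meets the $j$-th regularity condition. The tuples obtained in this way are dense in $Z^r$.
\end{proof}

To show that regular tuples are rare, we need two elementary inequalities.

\begin{lemma}\label{lem:numerical}
\textup{(a)} For integers $0\le b\le N$ and $0\le h\le r$,
\[
\Gamma(b,h):=rb+\kappa h(N-r-b+h)-Nh\ \ge\ \frac{b(N-b)}{q(q-1)} .
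\]
\textup{(b)} If $H>0$, then $\sum_ub(u)(N-b(u))>q(q-1)NH/n$.
\end{lemma}

\begin{proof}
(a) Put $\rho=qr-N$ and $w=qh$. By \eqref{eq:r}, $0\le\rho\le q-1$. Expanding gives
\[
q(q-1)\Gamma(b,h)-b(N-b)=(w-b)(w-b-\rho)+(q-2)\,b\,(qr-w).
\]
The second term is nonnegative, and the first is negative only if $b<w<b+\rho$. In that case $\rho\ge2$, so $q\ge3$. Moreover $w$ is then a multiple of $q$ with $0<w<qr$, so $qr-w\ge q$ and $b>w-\rho>0$. The right side is thus at least $q(q-2)-(q-1)^2/4>0$.

(b) Let $\xi_i=\beta_{i,l_i}-\beta_{i,l_i'}$, where all the $l_i,l_i'$ are independent and uniform on $\{1,\dots,n\}$. Then
\[
\sum_ub(u)(N-b(u))=\sum_{\bm c,\bm c'}(\beta_{\bm c}-\beta_{\bm c'})_+
=\frac{N^2}2\,\E\Big|\sum_i\xi_i\Big|,
\qquad H=\frac{n^2}2\sum_i\E|\xi_i| .
\]
So we must show that
\begin{equation}\label{eq:khintchine}
n^{q-1}\,\E\Big|\sum_i\xi_i\Big|>q(q-1)\sum_i\E|\xi_i| .
\end{equation}

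For independent random signs $\epsilon_i$, the sharp Khintchine inequality \cite{Szarek} states that $\E|\sum\epsilon_ia_i|\ge(\frac12\sum a_i^2)^{1/2}$. The $\xi_i$ are independent and symmetric, so this and the Cauchy--Schwarz inequality give
\[
\E\Big|\sum_i\xi_i\Big|>\frac1{\sqrt{2q}}\sum_i\E|\xi_i| .
\]
The inequality is strict because, with positive probability, exactly one $\xi_i$ is nonzero. Now $4^{q-1}\ge q(q-1)\sqrt{2q}$ holds for $q=2,3$, and from there on the right side grows by a factor less than $4$ at each step. This proves \eqref{eq:khintchine} for $n\ge4$.

For $(n,q)=(3,2)$, let $P_i(u)=\Pp(|\xi_i|>u)\le2/3$. By symmetry,
\[
\E|\xi_1+\xi_2|=\E\max\{|\xi_1|,|\xi_2|\}=\sum_u(P_1+P_2-P_1P_2)\ge\frac23\sum_u(P_1+P_2).
\]
At the largest $u$ with $P_1+P_2>0$, both probabilities are at most $4/9$. The inequality is therefore strict, which is \eqref{eq:khintchine}.
\end{proof}

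\begin{lemma}\label{lem:rare}
Fix a profile for which the number $\omega$ in \eqref{eq:omega} is positive. The tuples that are $L$-regular with this profile, for some $L$, form a cylinder of codimension greater than $n\omega$.
\end{lemma}

\begin{proof}
First fix $L$. By the description of \eqref{eq:wedge} through minors, the sets $B_j$ form a closed family over the possible $(\x^1,\dots,\x^{j-1})$, at a level that depends only on the profile. The local fiber dimension is semicontinuous, so the $L$-regular tuples with this profile form a cylinder.

Given the earlier points, $\x^j$ is confined to a set of codimension at least $\kappa n\ell_j/N$ in $L$, and $L$ has codimension $D$. The cylinder therefore has codimension at least $rD+(\kappa n/N)\sum_j\ell_j$.

The group $GL_n(\Oo)^q$ preserves profiles and regularity, and it acts transitively on the $L$ with given $\beta$. The stabilizer of $\bigoplus_lt^{\beta_{i,l}}\Oo\e_l$ consists of the matrices whose $(l,l')$ entry has order at least $\beta_{i,l}-\beta_{i,l'}$. So the stabilizer of $L$ has codimension $H$. The union over all $L$ is thus a cylinder whose codimension $c$ satisfies
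\[
c\ge rD+\frac{\kappa n}N\sum_j\ell_j-H .
\]

In the definition of $\ell_j$ we have $N-j+1\ge N-r+1$ and $\#\{j'<j:\chi_{j'}(u)=0\}\le r-h(u)$. Using \eqref{eq:omega} and $\sum_ub(u)=ND/n$, we obtain
\[
\frac Nn\,(c-n\omega)\ \ge\ \big(\kappa(N-r+1)-N\big)\,d
+\sum_u\Gamma\big(b(u),h(u)\big)-\frac NnH .
\]
The coefficient of $d$ is positive, because $r-1<N/q$. If $H>0$, Lemma \ref{lem:numerical} shows that the right side is positive.

Suppose that $H=0$. Each $L_i$ contains a vector with nonzero constant term, so $\min_l\beta_{i,l}=0$, and hence $\beta=0$. Then $b$ and $h$ vanish and $d=\omega>0$, so the right side is again positive.
\end{proof}

\subsection{Stability}\label{sec:stability}

\begin{theorem}\label{thm:main}
Let $p\ge3$, and let $n\ge4$ or $n=p=3$. If
\[
r\le\Big\lceil\frac{n^{p-1}}{p-1}\Big\rceil ,
\]
then $\Lambda_r<\infty$. Consequently, under Assumption \ref{ass:noise}, Algorithm \ref{alg:sals} is stable for every mean tensor $\bar\X$, noise level $\sigma>0$, step size $\alpha\in(0,2)$, and batch size $m$.
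\end{theorem}

\begin{proof}
By Proposition \ref{prop:dichotomy}, (F2), and the monotonicity of $\Lambda_r$, it suffices to show that $\lct(\mathfrak a)>n$ for $r$ as in \eqref{eq:r}. Suppose not, and take $C$ from Lemma \ref{lem:symmetric}. By Lemma \ref{lem:dense}, the tuples that are $L$-regular for some $L$ are dense in $C$.

Let $C^\circ$ be the dense open subset of $C$ on which $\omega$ and the $q$ numbers $\ord\det[\x_i^1,\dots,\x_i^n]$ take their least values. If $X\in C^\circ$ is $L$-regular, then $\sum_l\beta_{i,l}$ is at most the $i$-th of these numbers, and $0\le z_j(u)\le\omega_C$. Only finitely many profiles therefore occur on $C^\circ$, and each of them has $\omega=\omega_C\ge1$.

By Lemma \ref{lem:rare}, a dense subset of $C$ lies in a finite union of cylinders of codimension greater than $n\omega_C$. Hence $\codim C>n\omega_C$, which contradicts Lemma \ref{lem:symmetric}(i).
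\end{proof}

Stability holds at every positive noise level, so the price in accuracy can be made as small as desired.

\begin{corollary}\label{cor:accuracy}
Under the hypotheses of Theorem \ref{thm:main}, let $F_*=\inf F$, which need not be attained. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, $r$, and $\bar\X$, such that
\[
\lim_{k\to\infty}\Pp\big(F(\bT^k)>F_*+2\varepsilon\big)\le C_\varepsilon\,e^{-\varepsilon/(2\tau)}
\]
for all $\tau\le1$ and every admissible initial guess.
\end{corollary}

\begin{proof}
The limit equals $\pi_\tau(F>F_*+2\varepsilon)$. With $s=(1/\tau-1)/2\ge0$ we have $d\mu_\tau=e^{-sF}d\mu_1$. Hence
\[
\pi_\tau(F>F_*+2\varepsilon)\le\frac{\mu_\tau(F>F_*+2\varepsilon)}{\mu_\tau(F<F_*+\varepsilon)}
\le\frac{e^{-s\varepsilon}}{\pi_1(F<F_*+\varepsilon)} .
\]
The last denominator is positive, being the measure of a nonempty open set.
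\end{proof}

\section{Instability and Examples}\label{sec:examples}

In this section we show that a restriction on the rank is necessary, and that in the smallest formats the noise causes divergence.

\begin{proposition}\label{prop:unstable}
Under Assumption \ref{ass:noise}, Algorithm \ref{alg:sals} is unstable for all $\bar\X$, $\sigma$, $\alpha$, and $m$ in each of the following cases:
\begin{itemize}
\item[(a)] $r\ge2$, and either $p=2$ or $(n,p)=(2,3)$;
\item[(b)] $p\ge3$ and $n^{p-1}-n<r\le n^{p-1}$.
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition \ref{prop:dichotomy} and monotonicity, it suffices to show that $\Lambda_r=\infty$ for the smallest $r$ in each case.

(a) For $r=2$, the Gram determinant is at most $\|\theta(\x^1)-\theta(\x^2)\|^2$. The integrand of \eqref{eq:Lambda} is thus at least a constant times $\|\x^1-\x^2\|^{-n}$. This is not integrable in $\x^2$, because $(S^{n-1})^q$ has dimension $q(n-1)\le n$.

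(b) Let $r=N-n+1$. Take $\x^1,\dots,\x^{r-1}$ close to the $N-n$ tuples $(\e_{c_1},\dots,\e_{c_q})$ whose indices are not all equal. Let $W\in\R^{n\times N}$ depend continuously on these points and have orthonormal rows orthogonal to $\theta(\x^1),\dots,\theta(\x^{r-1})$.

For $\x=\x^r$, write $W\theta(\x)=J\x_1$, where the $n\times n$ matrix $J$ depends on $\x_2,\dots,\x_q$. Then
\[
\det(\Theta^T\Theta)\le\|J\x_1\|^2,\qquad
\int_{S^{n-1}}\|J\x_1\|^{-n}d\x_1=|\det J|^{-1}.
\]
At the coordinate tuples themselves, $\det J=\pm\prod_{i\ge2}\prod_lx_{i,l}$. This function has a simple zero wherever exactly one of its factors vanishes. Such a zero persists for all nearby $\x^1,\dots,\x^{r-1}$, and $|\det J|^{-1}$ is not integrable near it.
\end{proof}

The generic rank of $n\times n\times n$ tensors over $\C$ is $\lceil n^3/(3n-2)\rceil$, except that it is $5$ for $n=3$ \cite{Lickteig}. It never exceeds $\lceil n^2/2\rceil$. Theorem \ref{thm:main}, Proposition \ref{prop:unstable}(a), and $\Lambda_1=1$ therefore give a complete answer in this range.

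\begin{corollary}
Let $p=3$, and let $r$ be at most the generic rank. Under Assumption \ref{ass:noise}, Algorithm \ref{alg:sals} is unstable if $n=r=2$, and stable in all other cases.
\end{corollary}

For $p\ge4$, Theorem \ref{thm:main} covers the expected generic rank $\lceil n^p/(p(n-1)+1)\rceil$ whenever $n\ge\max\{4,p-1\}$.

\begin{example}[No best approximation]
Let $r=2$ and
\[
\bar\X=\e_2\circ\e_1\circ\e_1+\e_1\circ\e_2\circ\e_1+\e_1\circ\e_1\circ\e_2 .
\]
This tensor has rank three and is a limit of tensors of rank two \cite{deSilvaLim}, so every minimizing sequence has diverging components. If it is sampled as a $2\times2\times2$ array, the terms of Algorithm \ref{alg:sals} diverge too. If it is sampled as a $3\times3\times3$ array, whose additional entries contain only noise, they converge in distribution.
\end{example}

\begin{example}[An exact orthogonal decomposition]
Let $n=r=2$ and $\bar\X=\e_1\circ\e_1\circ\e_1+\e_2\circ\e_2\circ\e_2$. Even when started at this exact decomposition, and however small the step size is, Algorithm \ref{alg:sals} produces terms whose largest norm tends to infinity in probability.
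\end{example}

\section{Conclusion}\label{sec:conclusion}

We showed that Gaussian sampling noise can take over the task of bounding the components in SALS, for ranks up to the optimal order $n^{p-1}$ and regardless of the mean tensor. The ranks $\lceil n^{p-1}/(p-1)\rceil<r\le n^{p-1}-n$ remain undecided, and Theorem \ref{thm:main} does not cover the sizes $n=2,3$ when $p\ge4$. We conjecture that for $p\ge3$ the method is stable exactly when $r\le n^{p-1}-n$, apart from rank two in the format $2\times2\times2$. Our results are asymptotic in $k$ and give no rate, so Corollary \ref{cor:accuracy} is not a complexity bound. Finally, Lemma \ref{lem:invariant} does not apply to modes of unequal size, to non-Gaussian noise, or to a batch shared by a whole sweep as in \cite{Cao}. It would be interesting to know whether stability is still independent of the data in those settings.

\begin{thebibliography}{99}\small

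\bibitem{Adler} S.~L. Adler, \emph{Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions}, Phys. Rev. D, 23 (1981), pp.~2901--2904.

\bibitem{Anari} N.~Anari, C.~Daskalakis, W.~Maass, C.~Papadimitriou, A.~Saberi, and S.~Vempala, \emph{Smoothed analysis of discrete tensor decomposition and assemblies of neurons}, in NeurIPS, 2018.

\bibitem{Beltran} C.~Beltr\'an, P.~Breiding, and N.~Vannieuwenhoven, \emph{The average condition number of most tensor rank decomposition problems is infinite}, arXiv:1903.05527.

\bibitem{Berman} R.~J. Berman, \emph{K\"ahler--Einstein metrics, canonical random point processes and birational geometry}, in Algebraic Geometry: Salt Lake City 2015, AMS, 2018.

\bibitem{Bhaskara} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan, \emph{Smoothed analysis of tensor decompositions}, arXiv:1311.3651.

\bibitem{Cao} Y.~Cao, S.~Das, L.~Oeding, and H.-W. van Wyk, \emph{Analysis of the stochastic alternating least squares method for the decomposition of random tensors}, arXiv:2004.12530.

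\bibitem{deSilvaLim} V.~de~Silva and L.-H. Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~1084--1127.

\bibitem{ELM} L.~Ein, R.~Lazarsfeld, and M.~Musta\c{t}\u{a}, \emph{Contact loci in arc spaces}, Compos. Math., 140 (2004), pp.~1229--1244.

\bibitem{Forster} J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci., 65 (2002), pp.~612--625.

\bibitem{FoxParker} C.~Fox and A.~Parker, \emph{Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials}, arXiv:1505.03512.

\bibitem{Fu} X.~Fu, S.~Ibrahim, H.-T. Wai, C.~Gao, and K.~Huang, \emph{Block-randomized stochastic proximal gradient for low-rank tensor factorization}, arXiv:1901.05529.

\bibitem{FujitaOdaka} K.~Fujita and Y.~Odaka, \emph{On the K-stability of Fano varieties and anticanonical divisors}, Tohoku Math. J., 70 (2018), pp.~511--521.

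\bibitem{Harris} J.~Harris, \emph{Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{HobertCasella} J.~P. Hobert and G.~Casella, \emph{The effect of improper priors on Gibbs sampling in hierarchical linear mixed models}, J. Amer. Statist. Assoc., 91 (1996), pp.~1461--1473.

\bibitem{HuPaouris} X.~Hu and G.~Paouris, \emph{Small ball probabilities for simple random tensors}, arXiv:2403.20192.

\bibitem{Krijnen} W.~P. Krijnen, T.~K. Dijkstra, and A.~Stegeman, \emph{On the non-existence of optimal solutions and the occurrence of ``degeneracy'' in the CANDECOMP/PARAFAC model}, Psychometrika, 73 (2008), pp.~431--439.

\bibitem{Kulik} A.~Kulik and M.~Scheutzow, \emph{A coupling approach to Doob's theorem}, Rend. Lincei Mat. Appl., 26 (2015), pp.~83--92.

\bibitem{Li} N.~Li, S.~Kindermann, and C.~Navasca, \emph{Some convergence results on the regularized alternating least-squares method for tensor decomposition}, arXiv:1109.3831.

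\bibitem{Lickteig} T.~Lickteig, \emph{Typical tensorial rank}, Linear Algebra Appl., 69 (1985), pp.~95--120.

\bibitem{Maehara} T.~Maehara, K.~Hayashi, and K.~Kawarabayashi, \emph{Expected tensor decomposition with stochastic gradient descent}, in Proc. AAAI, 2016.

\bibitem{Mustata} M.~Musta\c{t}\u{a}, \emph{Singularities of pairs via jet schemes}, J. Amer. Math. Soc., 15 (2002), pp.~599--615.

\bibitem{ObsterSasakura} D.~Obster and N.~Sasakura, \emph{Counting tensor rank decompositions}, arXiv:2107.10237.

\bibitem{Saito} M.~Saito, \emph{On real log canonical thresholds}, arXiv:0707.2308.

\bibitem{Szarek} S.~J. Szarek, \emph{On the best constants in the Khinchin inequality}, Studia Math., 58 (1976), pp.~197--208.

\bibitem{YoshidaWatanabe} N.~Yoshida and S.~Watanabe, \emph{Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference}, arXiv:2303.05731.

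\end{thebibliography}
\end{document}
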